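# On Strong Determinacy of Countable Stochastic Games with Private Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider zero-sum stochastic games with countably many states and finite action sets, in which the players move concurrently and receive private signals. An almost-sure objective is *strongly determined* if either the maximizer can enforce it with probability 1, or the minimizer has one strategy that makes it fail with positive probability against every opponent. Kiefer, Mayr, Shirmohammadi and Wojtczak proved this for all Borel objectives in turn-based games of perfect information. With signals it holds for some objectives and fails for others.

We locate the boundary. Fix what each player is guaranteed to see of the colour of the current state, and assume that one of the two guarantees includes the other. Further private signals are arbitrary. An almost-sure Borel objective is then strongly determined in all such games if and only if it satisfies a topological covering condition, which treats the two players differently. The condition holds for every Borel objective on commonly observed colours, and for its union with any hidden $G_\delta$ objective. For Muller objectives we obtain a finite criterion with no assumption on the guarantees.

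For general objectives the assumption cannot be dropped. We give a finite game in which both players get to know the winner, but which is not strongly determined and has no value. This answers a question of Shmaya.

**Index Terms:** stochastic games, strong determinacy, imperfect information, Borel objectives

## I. Introduction

**Stochastic games with signals.** Two players, the maximizer $\Box$ (he) and the minimizer $\Diamond$ (she), choose actions simultaneously for infinitely many rounds. The actions and the current state determine a distribution over successor states. Each player remembers his or her own actions, and learns about everything else only through private signals. States carry colours, and $\Box$ wins if the sequence of colours lies in a Borel set $W$. The model includes concurrent games and partially observable Markov decision processes.

**Weak determinacy.** A game is weakly determined if it has a value. When states and past actions are visible, this holds for all Borel objectives, by Martin [11] and Maitra and Sudderth [10]. Shmaya [12] extended the result to actions that are revealed after a delay. Gimbert, Renault, Sorin, Venel and Zielonka [6] extended it to players who share all their information. With general signals a value need not exist [6], [12].

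**Strong determinacy with perfect information.** Strong determinacy asks for a winning strategy. Either $\Box$ can enforce that the probability of $W$ meets a given threshold, or $\Diamond$ can enforce that it does not. For thresholds in $(0,1)$ this can fail in countable turn-based games [3], [9]. For threshold 1, Gimbert and Horn [5] proved it for finite turn-based games with tail objectives. Kiefer, Mayr, Shirmohammadi and Wojtczak [9, Theorem 2] proved it for all countable turn-based games and all Borel objectives. Boolean combinations of qualitative conditions are studied in [7].

The proof in [9] deletes states of value below 1 by transfinite recursion. In the remaining game, $\Box$ resets his strategy whenever his prospects become poor. Both steps rely on subgames and their values, which are unavailable under private information.

**Strong determinacy with signals.** Bertrand, Genest and Gimbert [2] showed that *finite* games with signals are strongly determined for almost-sure Büchi objectives, but not for almost-sure co-Büchi objectives. So every Borel objective is determined at one extreme, while a very simple one fails at the other. We ask what the players have to see of an objective for it to be determined.

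**Our contribution to determinacy.** An *observation scheme* specifies the part of the current colour that each player is guaranteed to see. It is *ordered* if one guarantee includes the other, for instance if they are equal. A game may give the players any further signals, so their actual information can be incomparable even under an ordered scheme.

Call a losing colour sequence a *near miss* if each of its prefixes can be completed to a win. Our main result (Theorem 2) concerns ordered schemes, Borel objectives and countable games with finite action sets. It says that almost-sure $W$ is strongly determined in all games if and only if the near misses can be covered by countably many closed sets $N$ such that

- $\Box$ can tell the wins in $N$ from *all* near misses, and
- $\Diamond$ can tell the wins in $N$ from the near misses *in $N$*.

The determinacy theorems of [9] and [2] are special cases. In particular, the theorem of [9] needs neither turn-based play, nor visible states, nor visible actions. With finite action sets, it suffices that both players see the colours.

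For Muller objectives the characterization holds for every scheme, and it becomes a finite test on sets of colours (Theorem 9). We also settle the remaining thresholds (Theorem 10). Table I gives an overview.

| Observation scheme | $>0$ | $>c$ | $\ge c$ | $=1$ |
|---|---|---|---|---|
| Both players see the colours | all | open | closed | all |
| One player has no guarantee | $F_\sigma$ | open | closed | $G_\delta$ |
| Any ordered scheme | dual of Theorem 2 | open | closed | Theorem 2 |
| Any scheme, Muller objectives | dual of Theorem 9 | open | closed | Theorem 9 |

*Table I. The exact classes of Borel objectives that are strongly determined in all countable games with finite action sets. Here $c\in(0,1)$.*

**Our contribution to observation requirements.** Shmaya [12, Section 6] asks whether a value exists as soon as both players get to know who has won. Theorem 11 gives a negative answer, with a finite game that has no random transitions. The same game shows that our covering condition, which is necessary for every scheme, is not always sufficient for unordered schemes.

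## II. Preliminaries

Let $C$ be a countable set of *colours*, and give $C^\omega$ the product of the discrete topologies. We write $\overline W$ for the closure of $W$. A $G_\delta$ set is a countable intersection of open sets, and an $F_\sigma$ set is the complement of one. A *tree* $T$ is a nonempty prefix-closed set of finite words, and $[T]$ is its set of infinite branches. For $N\subseteq C^\omega$, let $\mathrm{Pre}(N)$ be the set of finite prefixes of elements of $N$.

An *observation scheme* is a pair $\kappa=(\kappa_\Box,\kappa_\Diamond)$ of maps defined on $C$, applied to words and sequences letter by letter. For $\odot\in\{\Box,\Diamond\}$, two words or sequences are *$\odot$-twins* if they have the same image under $\kappa_\odot$. The scheme is *ordered* if one of its maps is a function of the other.

A *$\kappa$-game* has a countable set of states and an initial distribution. Each state has a colour $c$ and a *signal* for each player. The signal of player $\odot$ determines $\kappa_\odot(c)$ and a finite nonempty set of available actions. In round $n=0,1,\dots$ the players receive their signals of the state $s_n$ and simultaneously choose actions $a_n,b_n$. Then $s_{n+1}$ is drawn from a distribution that depends on $(s_n,a_n,b_n)$.

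**Strategies.** A *history* of round $n$ is a sequence $s_0a_0b_0\cdots s_n$, and a *play* is an infinite sequence of this kind. A player's *view* of a history consists of that player's signals and actions. A *strategy* maps views to distributions over available actions. We write $\sigma,\tau$ for strategies of $\Box$ and $\pi$ for strategies of $\Diamond$.

We use the sequence form of strategies (see [14]). A *move* $va$ is a view $v$ followed by an available action $a$. Deleting the last signal of $v$ gives the previous move $v^-$. The *plan* $x_\sigma$ of $\sigma$ maps each move to the product of the probabilities that $\sigma$ gives to the actions in it. The plans are exactly the nonnegative solutions of
$$\sum_a x(va)=x(v^-),$$
where $x(v^-)=1$ for views of round 0. They form a compact convex set in the product topology. Plans $y_\pi$ are defined likewise.

A *constraint* $\Delta$ assigns to each view $v$ of $\Box$ a nonempty compact convex set $\Delta(v)$ of distributions over the available actions. Let $\Sigma_\Delta$ be the set of strategies with $\sigma(v)\in\Delta(v)$ for all $v$. Their plans are those with $(x(va))_a\in x(v^-)\,\Delta(v)$ for all $v$, and again form a compact convex set.

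**Probability Measure and Events.** Two strategies induce a measure $\mathcal P_{\sigma,\pi}$ on plays. A history $h$ with views $v$ and $u$ has probability
$$\mathcal P_{\sigma,\pi}(h)=p(h)\,x_\sigma(v^-)\,y_\pi(u^-), \tag{1}$$
where $p(h)$ is the product of the initial and transition probabilities along $h$. A *mixture* of countably many strategies is a strategy whose plan is a convex combination of their plans, with positive weights. By (1), it induces the same convex combination of measures.

If $D$ is a closed set of plays, its complement is a countable disjoint union of cylinders. So $\mathcal P_{\sigma,\pi}(D)$ is affine and upper semicontinuous in each plan. Fan's minimax theorem [4] gives
$$\max_{\sigma\in\Sigma_\Delta}\inf_\pi \mathcal P_{\sigma,\pi}(D)=\inf_\pi\max_{\sigma\in\Sigma_\Delta}\mathcal P_{\sigma,\pi}(D). \tag{2}$$
The same holds with $\pi$ maximizing and $\sigma\in\Sigma_\Delta$ minimizing.

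**Objectives.** An *objective* is a Borel set $W\subseteq C^\omega$. We identify a set of colour sequences with the set of plays that produce them. The elements of $W$ are *wins*, and those of $\overline W\setminus W$ are *near misses*.

We also use Lusin's separation theorem [8, Theorem 14.7]: two disjoint analytic subsets of a Polish space, such as continuous images of Borel sets, are separated by a Borel set.

## III. Determinacy

### A. Weak and Strong Determinacy; the Characterization

An event $E$ has a *value* if $\sup_\sigma\inf_\pi\mathcal P_{\sigma,\pi}(E)=\inf_\pi\sup_\sigma\mathcal P_{\sigma,\pi}(E)$. We need the following form of weak determinacy.

**Theorem 1** (Martin [11], Maitra and Sudderth [10]; see [12, Proposition A.1]). *Consider a perfect-information game in which chance and two players move in turn, each move being chosen from a finite set. Every Borel set $E$ of plays has a value $\nu$. For every $\delta>0$, some compact subset of $E$ has value greater than $\nu-\delta$.*

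Let $\rhd\in\{\ge,>\}$. For the threshold objective $(W,\rhd c)$, a strategy $\sigma$ is *winning* if $\mathcal P_{\sigma,\pi}(W)\rhd c$ holds for all $\pi$. A strategy $\pi$ is winning if this inequality fails for all $\sigma$. The objective is *strongly determined for $\kappa$* if in every $\kappa$-game one of the players has a winning strategy. Exchanging the players turns $(W,>c)$ into $(C^\omega\setminus W,\ge 1-c)$, so we only treat $\ge$.

A *perfect reply* to $\pi$ is a strategy $\sigma$ with $\mathcal P_{\sigma,\pi}(W)=1$. Strong determinacy of $(W,=1)$ says that if every $\pi$ has a perfect reply, then one strategy is a perfect reply to all $\pi$.

A closed set $N\subseteq\overline W$ is *clear* if

- **(C1)** no win in $N$ is a $\Box$-twin of a near miss, and
- **(C2)** no win in $N$ is a $\Diamond$-twin of a near miss that lies in $N$.

We call $W$ *piecewise clear* if its near misses are covered by countably many clear sets.

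**Theorem 2.** *Let $\kappa$ be ordered and $W$ be Borel. Then $(W,=1)$ is strongly determined for $\kappa$ if and only if $W$ is piecewise clear.*

The two conditions differ because the players have different tasks. Player $\Box$ must win in every scenario that he cannot exclude, however unlikely it is. Player $\Diamond$ may bet on a single scenario.

**Example 1.** Let colours be pairs of bits $(r,g)$, where both players are guaranteed to see only $r$.

Consider the Streett condition "if $r$ holds infinitely often, then so does $g$". Its near misses are covered by the closed sets "$g$ never holds after round $n$". A win in such a set has only finitely many $r$, so all its twins are wins. Hence this almost-sure objective is strongly determined, although it is neither $G_\delta$ nor observable.

Now consider the Rabin condition "$r$ holds finitely often and $g$ infinitely often". Its near misses are comeager. By Baire's theorem, any countable closed cover of them has a member that contains a cylinder. Every cylinder contains a win and a near miss that are twins. So this almost-sure objective is not strongly determined.

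**Corollary 3.** *Let $W$ be Borel.*

*(a) Suppose that $\kappa_\Box$ is a function of $\kappa_\Diamond$. Then $(W,=1)$ is strongly determined for $\kappa$ if and only if*
$$W=G\cup\big(F\cap\kappa_\Box^{-1}(A)\big)$$
*for a Borel set $A$, a closed set $F$ and a $G_\delta$ set $G\subseteq F$.*

*(b) Suppose that $\kappa_\Box$ or $\kappa_\Diamond$ is constant. Then $(W,=1)$ is strongly determined for $\kappa$ if and only if $W$ is $G_\delta$.*

*Proof.* (a) Here (C1) implies (C2). Given a clear cover $(N_k)$, put $F=\overline W$ and $G=F\setminus\bigcup_kN_k\subseteq W$. By (C1), the sets $\kappa_\Box(W\setminus G)$ and $\kappa_\Box(F\setminus W)$ are disjoint. Take a Borel set $A$ that contains the first and avoids the second.

Conversely, if $W$ has the stated form, write $\overline W\setminus G$ as a countable union of closed sets. Their wins lie in $\kappa_\Box^{-1}(A)$, and no near miss does.

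(b) Here a closed subset of $\overline W$ that contains a near miss is clear exactly if it contains no win. So $W$ is piecewise clear exactly if $\overline W\setminus W$ is $F_\sigma$, that is, if $W$ is $G_\delta$. ∎

**Remark 1.** Corollary 3(a) includes the infinitely branching turn-based games of [9]. Let a player select the $j$-th successor by publicly waiting $j$ rounds, and let a player who waits forever lose. A winning strategy translates back, with any probability of waiting forever assigned to a default successor.

Infinite sets of *simultaneous* actions cannot be allowed. Suppose both players name a natural number in each round, and $\Box$ wins once his is larger. Then every $\pi$ has a perfect reply, and every $\sigma$ can be made to lose with positive probability.

Theorem 2 follows from Propositions 4 and 8, which we prove in the next two subsections.

### B. Almost-Sure Objectives: Sufficiency

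Let $N$ be closed. Two words in $\mathrm{Pre}(N)$ are *linked* if they are joined by a finite chain in $\mathrm{Pre}(N)$ whose consecutive members are twins for one of the players. Let $\rho(w)$ be the class of $w$ under this equivalence relation. It describes what is common knowledge, in the sense of Aumann [1], if the colours are assumed to stay in $\mathrm{Pre}(N)$. For $x\in N$ put $\rho(x)=(\rho(x_0\cdots x_n))_{n\ge0}$. Consider the condition

- **(C3)** $\rho(x)\ne\rho(x')$ for all $x\in N\cap W$ and $x'\in N\setminus W$.

If $\kappa$ is ordered, linked words have the same image under the coarser map. Every clear set then satisfies (C3). So the next proposition gives one direction of Theorem 2.

**Proposition 4.** *Let $\kappa$ be any scheme and $W$ be Borel. If the near misses are covered by countably many closed subsets of $\overline W$ that satisfy (C1) and (C3), then $(W,=1)$ is strongly determined for $\kappa$.*

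Fix a $\kappa$-game. The proof has three ingredients. Lemma 5 finds the moves that $\Box$ can afford, and replaces the transfinite deletion of states in [9]. Lemma 6 handles one closed set up to a small error. Finally, we combine the resulting strategies by fixing them on growing sets of views. This last step takes the place of the resets in [5], [9].

**Lemma 5.** *Suppose that every $\pi$ has a perfect reply. Then there is a set $K$ of moves such that every $\pi$ has a perfect reply whose plan has support exactly $K$.*

*Proof.* Let $K(\pi)$ be the union of the supports of the plans of all perfect replies to $\pi$. There are countably many moves, and mixtures of perfect replies are perfect replies. So $K(\pi)$ is the support of a single perfect reply.

Put $K=\bigcap_\pi K(\pi)$. By countability, $K=\bigcap_{i\ge1}K(\pi_i)$ for some sequence $(\pi_i)$. Given $\pi$, let $\pi'$ be a mixture of $\pi,\pi_1,\pi_2,\dots$. A perfect reply to $\pi'$ is a perfect reply to each component. Hence $K\subseteq K(\pi')\subseteq\bigcap_iK(\pi_i)=K$. The perfect reply to $\pi'$ with support $K(\pi')$ is as required. ∎

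For a tree $T\subseteq C^*$, let $\mathrm{Exit}(T,N)$ be the event that the colour sequence has a prefix outside $T$, and that the shortest such prefix belongs to $\mathrm{Pre}(N)$. If $[T]\subseteq W$, then
$$N\setminus W\subseteq \mathrm{Exit}(T,N). \tag{3}$$

**Lemma 6.** *Let $N$ be a nonempty closed set satisfying (C3), and let $\Delta$ be a constraint. Suppose that every $\pi$ has a perfect reply in $\Sigma_\Delta$. Then for every $\epsilon\in(0,1)$ there are a finitely branching tree $T$ with $[T]\subseteq N\cap W$ and a strategy $\sigma\in\Sigma_\Delta$ such that*
$$\mathcal P_{\sigma,\pi}(\mathrm{Exit}(T,N))\le\epsilon\quad\text{for all }\pi.$$

*Proof.* We adapt the method of Shmaya [12], in which the players announce their randomizations and chance carries them out. Here chance will disclose only the classes $\rho(w)$. Put $\delta=\epsilon/5$, and choose $\delta_n>0$ with $\sum_n\delta_n=\delta/2$.

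**Finite approximation.** Action sets are finite. By induction on $n$, the laws of the round-$n$ history are therefore uniformly tight over all strategies. Fix a finite set $H_n$ of round-$n$ histories that has probability at least $1-\delta_n$ under all strategies.

A *rule* for round $n$ is the restriction of a strategy to the views of that round. For $\Box$ we consider only rules that respect $\Delta$. For each player choose a finite set $R_n^\odot$ of rules such that every rule is within total variation distance $\delta_n$ of some member of $R^\odot_n$, at all views of histories in $H_n$.

*Rounding* a strategy replaces each of its rules by such a member. Couple the plays before and after rounding. They first differ in the action of round $n$ with probability at most $2\delta_n$. So rounding changes the probability of any event by at most $\delta$, whatever the opponent does.

**Traces.** Let $Q$ be the tree of words whose nonempty prefixes are all colour words of histories in $\bigcup_nH_n$. It is finitely branching, and the colours leave it with probability at most $\delta$.

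Let $w_n$ be the colour word of a play up to round $n$. The *trace* $r_0r_1\cdots$ of the play has $r_n=\rho(w_n)$ as long as $w_n\in Q\cap\mathrm{Pre}(N)$. From the first $n$ where this fails, the trace is constantly $\top$ if $w_n\notin\mathrm{Pre}(N)$, and constantly $\bot$ otherwise. Each $r_n$ ranges over a finite set, and the trace depends continuously on the play.

By (C3) and Lusin's theorem, some Borel set $A$ of sequences of classes contains $\rho(N\cap W)$ and avoids $\rho(N\setminus W)$. Let $B$ consist of $A$ and all sequences that contain $\top$. A winning play that stays in $Q$ has its trace in $B$. Hence
$$\forall\pi\ \exists\sigma\in\Sigma_\Delta:\quad\mathcal P_{\sigma,\pi}(\text{trace}\in B)\ge1-\delta. \tag{4}$$

**A game of perfect information.** Given rules $\alpha_i,\beta_i$ for the rounds $i<n$, let $m(r_0\alpha_0\beta_0\cdots r_n)$ be the probability, under these rules, that the trace begins with $r_0\cdots r_n$.

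Define a game $\Gamma$ as follows. Chance draws $r_0$ with probability $m(r_0)$. At a position $z=r_0\alpha_0\beta_0\cdots r_n$, player $\Box$ announces $\alpha_n\in R^\Box_n$, and then $\Diamond$ announces $\beta_n\in R_n^\Diamond$. Chance draws $r_{n+1}$ with probability $m(z\alpha_n\beta_nr_{n+1})/m(z)$, or arbitrarily if $m(z)=0$. Player $\Box$ wins if $r_0r_1\cdots\in B$.

By Theorem 1, $\Gamma$ has a value $\nu$. Project the compact set from that theorem to the moves of chance. This gives a compact set $Z\subseteq B$ such that the event $r_0r_1\cdots\in Z$ has value greater than $\nu-\delta$.

**Back to the original game.** Fix $\pi$ and round it to $\beta=(\beta_n)$. Let $\Diamond$ announce these rules in $\Gamma$, regardless of the position. Then $\Box$ has a reply that achieves $Z$ with probability greater than $\nu-\delta$. We may take it deterministic, since a randomized strategy is an average of deterministic ones. It assigns a rule $\alpha^{r_0\cdots r_n}\in R_n^\Box$ to each sequence $r_0\cdots r_n$ of chance moves.

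Let $v$ be a view of $\Box$. Suppose that the $\kappa_\Box$-word observed in $v$ is the image of some $w\in Q\cap\mathrm{Pre}(N)$. All such $w$ are twins, so the sequence $r(v)$ of classes of the nonempty prefixes of $w$ depends only on $v$. Put $\sigma(v)=\alpha^{r(v)}(v)$. At all other views choose any element of $\Delta(v)$. Then $\sigma\in\Sigma_\Delta$.

Until $\top$ or $\bot$ appears, $r(v)$ is the true trace. Consider a sequence $r_0\cdots r_n$ in which $r_0,\dots,r_{n-1}$ are classes. Under $\sigma$ and $\beta$, the trace begins with this sequence with probability
$$m(r_0\,\alpha^{r_0}\beta_0\,r_1\,\alpha^{r_0r_1}\beta_1\cdots r_n).$$
This is also its probability in $\Gamma$, because the quotients telescope. After $\top$ or $\bot$ the sequence is constant in both games. So the two laws agree. Undoing the rounding, we get $\mathcal P_{\sigma,\pi}(\text{trace}\in Z)\ge\nu-2\delta$.

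This event is closed, and $\pi$ was arbitrary. By (2), a single $\sigma\in\Sigma_\Delta$ satisfies
$$\mathcal P_{\sigma,\pi}(\text{trace}\in Z)\ge\nu-2\delta\quad\text{for all }\pi. \tag{5}$$

Player $\Diamond$ can also compute the classes from her view. So the same argument applies to her and the complement of $B$. It gives a strategy under which the trace avoids $B$ with probability at least $1-\nu-2\delta$, against all of $\Sigma_\Delta$. By (4) we get $\nu\ge1-3\delta$. The bound in (5) is therefore at least $1-\epsilon$.

**The tree.** Let $T$ consist of the words in $Q\cap\mathrm{Pre}(N)$ whose sequence of classes is a prefix of an element of $Z$. It is finitely branching. If $x\in[T]$, then $x\in N$ and $\rho(x)\in Z$. Hence $\rho(x)\in A$ and $x\in W$.

Consider a play in $\mathrm{Exit}(T,N)$, and let $w$ be its first colour word outside $T$. If $w\notin Q$, the trace ends in $\bot^\omega$ and is not in $B$. If $w\in Q$, the trace has a prefix that extends to no element of $Z$. In both cases the trace is not in $Z$, so (5) proves the lemma. ∎

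*Proof of Proposition 4.* Suppose that $\Diamond$ has no winning strategy, so that every $\pi$ has a perfect reply. Take $K$ from Lemma 5.

**Cautious strategies.** Let $\Delta_0(v)$ be the set of distributions on $\{a\mid va\in K\}$ if this set is nonempty, and the set of all distributions otherwise. Call the strategies in $\Sigma_{\Delta_0}$ *cautious*.

Every strategy whose plan has support $K$ is cautious. Since $K$ is the support of a plan, the set $\{a\mid va\in K\}$ is nonempty whenever $v$ belongs to round 0 or $v^-\in K$. By induction, the plan of every cautious strategy has its support inside $K$. So (1) gives:

$(*)$ If $\sigma$ is cautious and the plan of $\tau$ has support $K$, then $\mathcal P_{\sigma,\pi}(h)>0$ implies $\mathcal P_{\tau,\pi}(h)>0$ for every history $h$.

Apply $(*)$ with $\tau$ a perfect reply to $\pi$. Every history of positive probability under $(\sigma,\pi)$ then has its colour word in $\mathrm{Pre}(W)$. Hence
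$$\mathcal P_{\sigma,\pi}(\overline W)=1\quad\text{for all cautious $\sigma$ and all $\pi$.} \tag{6}$$
If there are no near misses, we are done. Otherwise let $N_1,N_2,\dots$ list the nonempty sets of the cover, each infinitely often.

**Strategies $\sigma_k$.** We construct cautious strategies $\sigma_k$ and finitely branching trees $T_k$ with $[T_k]\subseteq N_k\cap W$. Let $V_k$ be the set of views of $\Box$ whose observed $\kappa_\Box$-word lies in $\kappa_\Box(T_1\cup\dots\cup T_k)$. Once the view has left $V_k$, it never returns. We require that $\sigma_k$ agrees with $\sigma_{k-1}$ on $V_{k-1}$, and that
$$\mathcal P_{\sigma_k,\pi}(\mathrm{Exit}(T_k,N_k))\le2^{-k}\quad\text{for all }\pi. \tag{7}$$

Start with $V_0=\emptyset$ and any cautious $\sigma_0$. In step $k$, let $\Delta(v)=\{\sigma_{k-1}(v)\}$ on $V_{k-1}$, and $\Delta(v)=\Delta_0(v)$ elsewhere. Lemma 6 supplies $\sigma_k$ and $T_k$, provided that every $\pi$ has a perfect reply in $\Sigma_\Delta$.

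To verify this, fix $\pi$ and a perfect reply $\tau$ with support $K$. Let $\sigma\in\Sigma_\Delta$ follow $\sigma_{k-1}$ on $V_{k-1}$ and $\tau$ elsewhere. There are two kinds of plays.

- The view leaves $V_{k-1}$, first at a history $h$. If $h$ has positive probability under $(\sigma,\pi)$, then by $(*)$ it has positive probability under $(\tau,\pi)$. Conditioned on $h$, the two measures coincide. So almost every such play is winning.
- The view stays in $V_{k-1}$ forever. Then every prefix of the colour sequence $x$ has a $\Box$-twin in the finitely branching tree $T_1\cup\dots\cup T_{k-1}$. By König's lemma, $x$ is a $\Box$-twin of a branch of this tree. That branch belongs to some $[T_i]$, so it is a win in $N_i$. By (C1), $x$ is not a near miss. By (6), almost every such play is winning.

Thus $\sigma$ is a perfect reply, and the construction continues.

**Strategy $\hat\sigma$.** Let $\hat\sigma$ agree with $\sigma_k$ on $V_k$ for every $k$, and with $\sigma_0$ on all remaining views. It is well defined and cautious.

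Fix $\pi$. The event $\mathrm{Exit}(T_k,N_k)$ is a disjoint union of cylinders of histories whose proper prefixes all have their views in $V_k$. So (7) also holds for $\hat\sigma$. By (3),
$$\mathcal P_{\hat\sigma,\pi}(N_k\setminus W)\le2^{-k}.$$
Each set of the cover occurs infinitely often in the list, so near misses have probability 0. Together with (6), this gives $\mathcal P_{\hat\sigma,\pi}(W)=1$. ∎

### C. Almost-Sure Objectives: Necessity

We need the following result from descriptive set theory.

**Theorem 7** (Solecki [13]). *Let $\mathcal I$ be a family of closed subsets of a Polish space. If an analytic set cannot be covered by countably many members of $\mathcal I$, then it contains a $G_\delta$ set that cannot be so covered.*

**Proposition 8.** *Let $\kappa$ be any scheme and $W$ be Borel. If $W$ is not piecewise clear, then there is a $\kappa$-game, with at most two actions per player, in which neither player has a winning strategy for $(W,=1)$.*

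The games consist of repeated contests in which each player tries to outwait the other. Such contests also underlie the examples in [2], [6], [12]. The task here is to embed them into an arbitrary objective.

*Proof.* Both (C1) and (C2) pass to closed subsets. If the near misses had a countable cover for each condition separately, the pairwise intersections would form a clear cover. So for some $i\in\{1,2\}$ they have no countable cover by closed subsets of $\overline W$ satisfying (C$i$).

By Theorem 7, some $G_\delta$ set of near misses has no such cover either. Delete from it every cylinder within which it does have one. The deleted part has a countable cover. What remains is therefore a nonempty $G_\delta$ set $J$ that has no such cover within any cylinder it meets. Write $J=\bigcap_{k\ge1}O_k$ with $O_k$ open.

For $w\in\mathrm{Pre}(J)$, the closed set $\overline J\cap wC^\omega$ violates (C$i$). Fix a win $q_w$ in this set and a near miss $q'_w$ that witness the violation. For $u\in\mathrm{Pre}(J)$ and $k\ge1$, also fix a proper extension $e_k(u)\in\mathrm{Pre}(J)$ of $u$ with $e_k(u)C^\omega\subseteq O_k$.

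**Phases.** The game proceeds in phases $k=1,2,\dots$. Suppose that the colours produced before phase $k$ form the word $u\in\mathrm{Pre}(J)$, and put $w=e_k(u)$. The game first produces the rest of $w$, while the players can only wait. The rounds $n\ge|w|$ of the phase are *active*. In them $\Box$ may wait or *stop*, and $\Diamond$ may wait or *call*.

During a phase the colours follow an element of $\overline J$, so the next phase can begin after any active round. A play with infinitely many phases lies in every $O_k$, and is therefore losing for $\Box$. To *release* a play means to complete its colour word to a fixed win, ignoring all further actions. This is possible at every prefix of a near miss. States record the finite past, so there are countably many.

**Case $i=2$.** Here $q_w$ and $q'_w$ are $\Diamond$-twins, and both lie in $\overline J\cap wC^\omega$. Player $\Box$ sees the whole history. Player $\Diamond$ sees the $\kappa_\Diamond$-image of each colour, and is told the whole history at the start of each phase. A fair coin, hidden from her, determines the active part of the phase.

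- On heads, the colours follow $q_w$. The phase ends when $\Diamond$ calls.
- On tails, the colours follow $q'_w$. The phase ends when $\Box$ stops. If $\Diamond$ calls in an earlier round, the play is released.

*Player $\Diamond$ has no winning strategy.* Fix $\pi$ and a history at the start of a phase. While the phase runs, her signals are the same on heads and tails. Let $M\le\infty$ be the round of her first call when she keeps receiving these signals. Choose an active round $n$ with $\Pr(n\le M<\infty)\le1/2$, and let $\Box$ stop in round $n$ on tails.

Then the colours never follow $q'_w$ forever. The phase is the last one with probability
$$\tfrac12\Pr(M=\infty)+\tfrac12\Pr(M<n)\ge\tfrac14,$$
and in that case $\Box$ wins. Doing this in every phase is a perfect reply.

*Player $\Box$ has no winning strategy.* Suppose that $\sigma$ is winning. Consider a start of phase $k$ that has positive probability under $\sigma$ and some $\pi$. On tails, and without a call, $\sigma$ stops almost surely, because $q'_w\notin W$. Choose an active round $m$ by which it has stopped with probability at least $1-2^{-k}$, and let $\Diamond$ call in round $m$.

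Another phase then follows with probability at least $1-2^{-k}$. So there are infinitely many phases with probability at least $\prod_k(1-2^{-k})>0$, a contradiction.

**Case $i=1$.** Now $q_w$ and $q'_w$ are $\Box$-twins, but $q'_w$ need not extend $w$ or lie in $\overline J$. We use it as a threat that $\Box$ cannot rule out.

In the *main mode*, the colours of a phase follow $q_w$. A stop has no visible effect. When $\Diamond$ calls, the phase ends if $\Box$ has stopped in this phase, in the same round or earlier. Otherwise the call *fails*, and the colours follow $q_w$ forever.

The word $w$ of a phase is determined by the list $t$ of rounds in which the earlier phases ended. Denote it by $w(t)$. For each possible list $t$ there is also a *test* $t$. In it the colours follow $q'_{w(t)}$ from round 0, and the play is released as soon as $\Box$ stops in a round $n\ge|w(t)|$.

Initially, chance secretly selects the main mode or one of the countably many tests, each with positive probability. Both players are shown the round number and the current list, which determine the available actions. In test $t$ they are shown the part of $t$ that lies before the current round. In addition, $\Diamond$ sees the colour and $\Box$ sees its $\kappa_\Box$-image.

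Let $\theta_t$ be the sequence of signals that $\Box$ receives in test $t$ if he never stops. In the main mode, whenever the current list is $t$, his signals so far also form a prefix of $\theta_t$.

*Player $\Diamond$ has no winning strategy.* Fix $\pi$. In the main mode, her view at the start of a phase is determined by its list $t$, and so are her signals until she calls. The round $M_t$ of that call thus has a law that depends only on $t$. Choose $n_t\ge|w(t)|$ with $\Pr(n_t\le M_t<\infty)\le1/2$.

Let $\Box$ stop exactly when the displayed list is $t$ and the round is $n_t$. Every test is then released. In the main mode, each phase is followed by another with probability at most $1/2$, and a play with finitely many phases is a win. So this is a perfect reply.

*Player $\Box$ has no winning strategy.* Suppose that $\sigma$ is winning. Because of test $t$, when $\sigma$ receives $\theta_t$ it almost surely stops in some round $n\ge|w(t)|$.

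Define $m_1<m_2<\cdots$ inductively. For $t=(m_1,\dots,m_{k-1})$, choose $m_k$ so that $\sigma$, on receiving $\theta_t$, stops in one of the rounds $|w(t)|,\dots,m_k$ with probability at least $1-2^{-k-1}$. Let $\Diamond$ call in the rounds $m_1,m_2,\dots$.

In the main mode, if the first $k-1$ calls succeed, then $\Box$ receives $\theta_t$ up to round $m_k$. So the $k$-th call is the first to fail with probability at most $2^{-k-1}$. Hence, in the main mode, there are infinitely many phases with probability at least $1/2$, a contradiction. ∎

This completes the proof of Theorem 2.

### D. Muller Objectives

Let $C$ be finite, and declare each nonempty subset of $C$ either *winning* or *losing*. The *Muller objective* $W$ consists of the sequences whose set of infinitely recurring colours is winning. Parity, Rabin and Streett objectives are of this form.

**Theorem 9.** *Let $\kappa$ be any scheme and $W$ a Muller objective. The following are equivalent.*

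1. *$(W,=1)$ is strongly determined for $\kappa$.*
2. *$W$ is piecewise clear.*
3. *Whenever a winning set $X$ is contained in a losing set $Y$,*
   - *no losing set $X'\subseteq C$ has $\kappa_\Box(X')=\kappa_\Box(X)$, and*
   - *no losing set $X'\subseteq Y$ has $\kappa_\Diamond(X')=\kappa_\Diamond(X)$.*

*Proof.* All three statements hold if $W=\emptyset$. Otherwise $\overline W=C^\omega$, so every losing sequence is a near miss. Proposition 8 gives 1 ⇒ 2.

2 ⇒ 3. The sequences in $Y^\omega$ in which all of $Y$ recurs are near misses, and they are comeager in $Y^\omega$. By Baire's theorem, some clear set $N$ contains $wY^\omega$ for some $w\in Y^*$.

Suppose that $X'$ is losing and $\kappa_\odot(X')=\kappa_\odot(X)$. Cycle through all pairs in $X\times X'$ whose components have the same $\kappa_\odot$-image. This gives $\odot$-twins $x\in X^\omega$ and $x'\in (X')^\omega$ with recurring sets $X$ and $X'$. Then $wx$ is a win in $N$, and $wx'$ is a near miss, which lies in $N$ if $X'\subseteq Y$. So (C1) and (C2) give the two clauses.

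3 ⇒ 1. The closed sets $N=C^nY^\omega$, with $Y$ losing, cover the near misses. The recurring sets of $\odot$-twins have the same $\kappa_\odot$-image. So statement 3 makes each such $N$ clear. By Proposition 4, it remains to check (C3).

Let $x,x'\in N$ with $\rho(x)=\rho(x')$ and $x\in W$. For each $j\ge n$, the letters $x_j$ and $x'_j$ are joined by a chain of twins inside $Y$. Allowing repeated letters, we may take every such chain to have exactly $2|Y|$ steps, alternating between $\Box$-twins and $\Diamond$-twins in the same order.

Follow these chains at all positions $j\ge n$ simultaneously. This gives a finite chain of twins in $N$, from $x$ to a sequence that agrees with $x'$ from position $n$ on. Since $N$ is clear, every member of the chain is a win. Hence $x'\in W$. ∎

**Example 2.** Let $C=\{a,b,c\}$. Require that $a$ recurs, and that $c$ recurs if $b$ does. The only winning set inside a losing set is $\{a\}\subseteq\{a,b\}$. Suppose that one player cannot distinguish $a$ from $c$, while the other sees all colours. If the confused player is $\Diamond$, the almost-sure objective is strongly determined. If it is $\Box$, it is not, because $\{c\}$ is losing.

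### E. Other Thresholds

For intermediate thresholds the observation scheme plays no role.

**Theorem 10.** *Let $\kappa$ be any scheme, $W$ be Borel and $c\in(0,1)$. Then $(W,\ge c)$ is strongly determined for $\kappa$ if and only if $W$ is closed.*

*Proof.* If $W$ is closed, apply (2) without a constraint. Player $\Box$ has a winning strategy if the common value is at least $c$, and $\Diamond$ has one otherwise.

If $W$ is not closed, fix a near miss $q$ and numbers $0\le\ell<h\le1$ with mean $c$. We build a game in which states and past actions are visible. The colours follow $q$ until a lottery is held. A *$p$-lottery* releases the play with probability $p$, and otherwise lets it follow $q$ forever.

In round 0 both players choose a bit. Different bits lead to an $\ell$-lottery, and two zeros lead to an $h$-lottery. After two ones, $\Box$ may stop in any later round $n$, which leads to a $(1-2^{-n})h$-lottery.

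If $\Box$ plays 0 with probability less than $1/2$, the reply 0 keeps him below $c$. Otherwise the reply 1 does, since he cannot attain $h$ after two ones. If $\Diamond$ plays 0 with probability at least $1/2$, the reply 0 achieves at least $c$. Otherwise the reply 1 with a late stop does. So neither player has a winning strategy. ∎

## IV. Observation Requirements

By Corollary 3(a), almost-sure objectives are strongly determined when both players can read off the winner from the *same* observations. This fails if each of them can do so only from his or her own observations.

**Theorem 11.** *There is a finite-state game without random transitions, with an $\omega$-regular objective $W$, such that*

1. *each player's view of a play determines its winner;*
2. *every $\pi$ has a perfect reply;*
3. *for every $\sigma$ there is a $\pi$ with $\mathcal P_{\sigma,\pi}(W)\le1/2$.*

*It is a $\kappa$-game for an unordered scheme $\kappa$ for which $W$ is piecewise clear.*

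By items 2 and 3, the game has no value and neither player has a winning strategy for $(W,=1)$. If the two simultaneous actions of a round are taken one after the other, the first remaining hidden, the game fits the model of [12]. So the *eventual outcome monitoring* considered in [12, Section 6] does not imply that a value exists.

*Proof.* The game proceeds in phases. In the first round of a phase, $\Diamond$ secretly chooses $b\in\{0,1\}$. In every further round, $\Box$ may *tick* and $\Diamond$ may *call*. The ticks of a phase are numbered $1,2,\dots$, and tick $j$ is *audible* if $j\equiv b\pmod2$.

A call ends the phase. It is a *hit* if the phase contains a tick, counting the current round, and the last tick is inaudible. After each round, calls and hits are announced to both players, and audible ticks are announced to $\Diamond$. Nothing else is revealed.

Player $\Box$ wins if there are finitely many hits, and infinitely many rounds with a tick or a call. The rules need only finitely many states.

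**The winner is known.** Player $\Box$ knows all ticks, calls and hits. Player $\Diamond$ knows all calls and hits. If there are finitely many calls, then there are infinitely many ticks exactly if there are infinitely many audible ones. This proves item 1.

Let the colour record whether the previous round had a tick, an audible tick, a call and a hit. Let $\kappa_\Box$ erase the second of these bits and $\kappa_\Diamond$ the first. Take $W$ to be the set of colour sequences of winning plays. Then $\overline W$ is the set of colour sequences of all plays, and by the previous paragraph it is clear.

**Reply to $\pi$.** At the start of phase $k$, player $\Box$ plans ticks in rounds $n_1<n_2<\cdots$. Probabilities are conditioned on his current view. Given $n_1,\dots,n_{j-1}$, he considers what would happen if he made only those ticks. He chooses $n_j$ so large that the phase would then end in a round $n\ge n_j$ with probability at most $2^{-k-j}$.

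If tick $j$ is inaudible, then until tick $j+1$ player $\Diamond$ receives the same signals as in that scenario. So a hit with last tick $j$ has probability at most $2^{-k-j}$. Summing over $k$ and $j$, the expected number of hits is finite. Since $\Box$ ticks infinitely often in any phase that never ends, he wins almost surely.

**Reply to $\sigma$.** At the start of a phase, let $p$ be the probability, conditioned on the view of $\Diamond$, that $\Box$ ticks in this phase if she never calls. It does not depend on $b$.

If $p\le1/2$, she never calls, and wins with conditional probability at least $1/2$. Otherwise she chooses $b$ uniformly, and calls in a fixed round by which he has ticked with probability at least $1/2$. The number of ticks is independent of $b$, so the call is a hit with conditional probability at least $1/4$.

By the conditional Borel–Cantelli lemma, almost every play with infinitely many phases has infinitely many hits. Hence $\mathcal P_{\sigma,\pi}(W)\le1/2$. ∎

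## V. Conclusions and Open Problems

For countable games with finite action sets and an ordered observation scheme, we have identified the strongly determined Borel objectives at every threshold. At threshold 1 they are the piecewise clear ones. This class contains objectives of arbitrary Borel complexity, and it depends on which of the two players lacks information. For Muller objectives the same answer holds for all schemes and can be checked by inspecting sets of colours.

For general objectives and unordered schemes a gap remains. A cover satisfying (C1) and (C2) is necessary, and one satisfying (C1) and (C3) is sufficient. Theorem 11 shows that the former is not enough. What is the exact condition in this case, and is it decidable for $\omega$-regular objectives?
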